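\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{A Short Proof of Risk Dominance for Gaussian Mean Matrix Estimators in High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{FN}, which states that a class of James--Stein estimators of a Gaussian mean matrix dominates the maximum likelihood estimator, even when the sample covariance matrix is singular. Conditioning reduces the key step to an inequality for one chi-square variable, and that inequality needs only the first two moments of the variable. The proof uses no derivative of a Moore--Penrose inverse, no Stein--Haff identity and no preliminary theorem on the finiteness of the risk. It covers all dimensions and sample sizes, and the shrinkage function need not be differentiable.
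\end{abstract}

\section{Introduction}\label{sec:intro}

Following \citet{FN}, we study the estimation of a $p\times q$ Gaussian mean matrix when the covariance matrix is unknown and its estimator $S$ may be singular. For $q=1$, \citet{CW} showed that shrinkage estimators built from the Moore--Penrose inverse $S^{+}$ improve on the maximum likelihood estimator (MLE). The main result of \citet{FN}, their Theorem~3.2, extends this to every $q$.

Both proofs integrate by parts in the Gaussian matrix that generates $S$, which is the Stein--Haff method. This requires the derivative of $S^{+}$, the evaluation of a nine-term expansion, and a separate integrability theorem. The last step is delicate; see \citet{FNnote} and the comment after Corollary~\ref{cor:moment}. In related work, \citet{TK} derive unbiased risk estimates for a general class of matrix shrinkage estimators in all dimensions.

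We simplify the argument in three ways. First, we condition on the column space of $S$, which leaves a nonsingular standard Wishart matrix. Second, we bound the quadratic term of the risk one column at a time, by varying a single chi-square variable. Nothing is differentiated with respect to $S$. Third, we prove the risk bound for shrinkage functions that vanish near zero, where integrability is evident, and extend it by Fatou's lemma. Finiteness of the risk then comes as a conclusion.

Section~\ref{sec:model} describes the model, the classical tools and two elementary propositions. Section~\ref{sec:main} proves the dominance theorem, and Section~\ref{sec:conclusion} concludes. The two propositions are proved in Appendix~\ref{sec:appendix}.

\section{Statistical model and some preliminary results}\label{sec:model}

Let $|z|$ denote the Euclidean length of a vector $z$, and let $A^{+}$ denote the Moore--Penrose inverse of a matrix $A$. We write $\mathcal W_k(m,I_k)$ for the law of $G^{\top}G$, where $G$ is an $m\times k$ matrix with independent $\mathcal N(0,1)$ entries. The positive integers $n,p,q$ are arbitrary. The model is that of \citet{FN}.

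\begin{assumption}\label{ass:model}
The columns of the $p\times q$ matrix $X-\theta$ are independent $\mathcal N_p(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Further, $S=Y^{\top}Y$, where the $nq\times p$ matrix $Y$ is independent of $X$ and has independent $\mathcal N_p(0,\Sigma/q)$ rows.
\end{assumption}

Put $\langle U,V\rangle_{\Sigma}=\tr(U^{\top}\Sigma^{-1}V)$ and $\|U\|_{\Sigma}^2=\langle U,U\rangle_\Sigma$. The risk of an estimator $\delta$ is $\E\|\delta-\theta\|_{\Sigma}^2$, so the MLE $X$ has risk $pq$. Let
\[
R=\min(nq,p),\qquad M=\max(nq,p),\qquad \nu=M-R+1,\qquad F=\tr(X^{\top}S^{+}X).
\]
The rank of $S$ is $R$ almost surely. Given $S$, the statistic $F$ is a nonzero positive semidefinite quadratic form in $X$, and $X$ has a positive density. Hence $F$ has no atoms, and it falls in each open subinterval of $(0,\infty)$ with positive probability. For a function $r$ on $(0,\infty)$, the estimator of interest is
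\begin{equation}\label{eq:estimator}
\delta_r=X-g_r,\qquad g_r=\frac{r(F)}{F}\,SS^{+}X.
\end{equation}

We use two textbook results.
\begin{itemize}
\item \emph{Stein's identity} \citep{Stein}. Let $U\sim\mathcal N_d(\mu,\Gamma)$ with $\Gamma$ positive definite. If $f:\mathbb R^d\to\mathbb R^d$ is $C^1$, and $f$ and its first derivatives grow at most polynomially, then $\E[f(U)^{\top}\Gamma^{-1}(U-\mu)]=\E[\dv f(U)]$.
\item \emph{Bartlett's decomposition} \citep[Theorem~3.2.14]{Muirhead}. Let $W\sim\mathcal W_R(M,I_R)$ with $M\geqslant R$. Write $W=LL^{\top}$, where $L$ is lower triangular with positive diagonal. Then the entries $L_{ij}$, $i\geqslant j$, are independent, and $L_{RR}^2\sim\chi^2_{M-R+1}$.
\end{itemize}

The first proposition removes both the singularity of $S$ and the matrix $\Sigma$.

\begin{proposition}\label{prop:reduction}
Under Assumption~\ref{ass:model}, there exist $W\sim\mathcal W_R(M,I_R)$ and an $R\times q$ random matrix $Z$, independent of $W$, such that almost surely
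\begin{equation}\label{eq:reduction}
F=\tr(Z^{\top}W^{-1}Z),\qquad \|SS^{+}X\|_{\Sigma}^2=\frac1q\tr(Z^{\top}Z).
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{sec:appendix}, rests on the classical polar decomposition of a Gaussian matrix. \citet{CF} and \citet{IvR} use reductions of this kind to study the moments of $S^{+}$. \citet{CW} use a related independence property in their integrability argument.

The second proposition evaluates the cross term of the risk. Call $r$ \emph{regular} if it is $C^1$, vanishes on some interval $(0,\varepsilon)$, and both $r$ and $r'$ are bounded.

\begin{proposition}\label{prop:cross}
Under Assumption~\ref{ass:model}, every regular $r$ satisfies
\[
\E\langle g_r,X-\theta\rangle_{\Sigma}=\E\left[2r'(F)+(qR-2)\frac{r(F)}{F}\right].
\]
\end{proposition}

This routine application of Stein's identity also appears in \citet{CW} and \citet{FN}. We include its short proof in Appendix~\ref{sec:appendix}.

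\section{Main results}\label{sec:main}

We first bound the quadratic term of the risk. The following lemma takes the place of the Stein--Haff computation.

\begin{lemma}\label{lem:quadratic}
Under Assumption~\ref{ass:model}, every nonnegative nondecreasing $r$ satisfies
\[
\E\|g_r\|_{\Sigma}^2\leqslant\frac{\nu+2}{q}\,\E\left[\frac{r^2(F)}{F}\right].
\]
\end{lemma}

\begin{proof}
Take $Z$ and $W$ from Proposition~\ref{prop:reduction} and condition on $Z$. Thus $Z$ is a fixed nonzero matrix and $W\sim\mathcal W_R(M,I_R)$. It suffices to show that each column $z$ of $Z$ satisfies
\begin{equation}\label{eq:column}
|z|^2\,\E\left[\frac{r^2(F)}{F^2}\right]\leqslant(\nu+2)\,\E\left[z^{\top}W^{-1}z\;\frac{r^2(F)}{F^2}\right].
\end{equation}
Indeed, by \eqref{eq:reduction}, summing \eqref{eq:column} over the columns and dividing by $q$ gives the lemma.

For a fixed orthogonal matrix $O$, replacing $(Z,W)$ by $(OZ,OWO^{\top})$ preserves $F$, $|z|$, $z^{\top}W^{-1}z$ and the law of $W$. We may therefore assume that $z$ is a multiple of the last coordinate vector. By Bartlett's decomposition,
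\[
W=L_0\operatorname{diag}(1,\dots,1,T)\,L_0^{\top},
\]
where $L_0$ is $L$ with its last diagonal entry replaced by $1$, and $T=L_{RR}^2\sim\chi^2_\nu$ is independent of $L_0$. Since $L_0z=z$, we get
\[
z^{\top}W^{-1}z=\frac{|z|^2}{T},\qquad F=a+\frac bT.
\]
Here $b$ is the sum of the squared entries in the last row of $L_0^{-1}Z$, and $a$ is the corresponding sum over the other rows.

Now condition on $L_0$ as well. Then $a,b\geqslant0$ are constants, not both zero, and \eqref{eq:column} follows from
\begin{equation}\label{eq:scalar}
\E[T^2\psi(T)]\leqslant(\nu+2)\,\E[T\psi(T)],\qquad\text{where }\ \psi(t)=\left(\frac{r(a+b/t)}{at+b}\right)^2.
\end{equation}
The function $\psi$ is nonincreasing, so
\[
T(T-\nu-2)\,\psi(T)\leqslant T(T-\nu-2)\,\psi(\nu+2).
\]
The right side has mean zero, because $\E T=\nu$ and $\E T^2=\nu(\nu+2)$. This proves \eqref{eq:scalar}.
\end{proof}

For $q=1$ and $n\geqslant p$, the extraction of a chi-square variable from $z^{\top}W^{-1}z$ appears already in \citet{JS}. The last step is Chebyshev's inequality for monotone functions, used in the manner of \citet{Baranchik}. What we add is that these devices apply to each column separately, and to singular $S$. The other columns only change the constants $a$ and $b$, and $\psi$ is monotone whatever their values.

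We can now prove the dominance theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold with $qR>2$, and put
\[
c=\frac{2q(qR-2)}{\nu+2}=q\cdot\frac{2\,(q\min(nq,p)-2)}{nq+p-2\min(nq,p)+3}.
\]
If $r:(0,\infty)\to[0,c]$ is nondecreasing, then for all $\theta$ and $\Sigma$,
\begin{equation}\label{eq:main}
\E\|\delta_r-\theta\|_{\Sigma}^2+\frac{\nu+2}{q}\,\E\left[\frac{r(F)\,(c-r(F))}{F}\right]\leqslant pq.
\end{equation}
In particular, the risk of $\delta_r$ never exceeds that of $X$. If $0<r<c$ on some open interval, it is strictly smaller for all $\theta$ and $\Sigma$.
\end{theorem}

\begin{proof}
Suppose first that $r$ is also regular. Then $r(t)/t$ is bounded, so all the expectations below are finite. By Proposition~\ref{prop:cross}, Lemma~\ref{lem:quadratic} and $r'\geqslant0$,
\begin{align*}
\E\|\delta_r-\theta\|_{\Sigma}^2
&=pq-2\,\E\langle g_r,X-\theta\rangle_{\Sigma}+\E\|g_r\|_{\Sigma}^2\\
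&\leqslant pq-2(qR-2)\,\E\left[\frac{r(F)}{F}\right]+\frac{\nu+2}{q}\,\E\left[\frac{r^2(F)}{F}\right].
\end{align*}
This is \eqref{eq:main}.

For general $r$, set $r=0$ on $(-\infty,0]$, choose a smooth probability density $\rho$ supported in $[1,2]$, and define
\begin{equation}\label{eq:smooth}
r_j(t)=\int r(t-u/j)\,\rho(u)\,du,\qquad j=1,2,\dots.
\end{equation}
Each $r_j$ is smooth and nondecreasing, takes values in $[0,c]$, vanishes for $t\leqslant1/j$, and satisfies $|r_j'|\leqslant cj\int|\rho'|$. Hence \eqref{eq:main} holds for $r_j$. Moreover, $r_j\to r$ outside the countable set of discontinuities of $r$. Since $F$ has no atoms, $r_j(F)\to r(F)$ almost surely. Both integrands in \eqref{eq:main} are nonnegative, so Fatou's lemma gives \eqref{eq:main} for $r$.

Finally, if $0<r<c$ on an open interval, then $F$ falls in that interval with positive probability, and the second term of \eqref{eq:main} is positive.
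\end{proof}

Theorem~3.2 of \citet{FN} is the case in which $0\leqslant r\leqslant c/q$ and $r$ has a bounded derivative. Their rank condition is $qR>2$, and $q=1$ gives Theorem~1 of \citet{CW}. For differentiable $r$, the larger bound $c$ is implicit in the risk calculation of \citet{FN}, although it is not stated there.

The remaining two statements are complements and are not needed for Theorem~\ref{thm:main}. The first recovers the moment criterion on which the earlier proof depends.

\begin{corollary}\label{cor:moment}
Under Assumption~\ref{ass:model}, $\E[1/F]$ is finite if and only if $qR>2$. In that case, for all $\theta$ and $\Sigma$,
\[
\E[1/F]\leqslant\frac{p(\nu+2)}{(qR-2)^2}.
\]
\end{corollary}

\begin{proof}
If $qR>2$, take $r\equiv c/2$ in \eqref{eq:main} and drop the first term. If $qR\leqslant2$, condition on $S$. Then $U=SS^{+}X$ has a positive continuous density on a space of dimension $qR$, and $F\leqslant\tr(S^{+})\tr(U^{\top}U)$. Since $|u|^{-2}$ is not integrable near the origin in dimension one or two, $\E[1/F\mid S]=\infty$ almost surely.
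\end{proof}

This criterion is Lemma~3.2 of \citet{FN}. Their proof, in its display (3.1), bounds $F$ below by a positive multiple of the sum of squares of the first $R$ rows of $X$. When $R<p$, that bound can fail if the columns of $X$ lie near the kernel of $S$. Corollary~\ref{cor:moment} confirms that the lemma itself is correct.

For continuous $r$, Theorem~\ref{thm:main} gives strict improvement unless $r\equiv0$ or $r\equiv c$. The hypotheses of \citet{FN} allow $r\equiv c$ only when $q=1$. In that case, as for $r\equiv0$, the two risks are equal, so no stronger conclusion is possible.

\begin{example}
Let $q=1$, $R>2$ and $r\equiv c$. In the proof of Lemma~\ref{lem:quadratic} we have $a=0$, so $\psi$ is constant and $\E\|g_r\|_\Sigma^2=(\nu+2)c^2\,\E[1/F]<\infty$. The functions in \eqref{eq:smooth} satisfy $r_j'(t)=cj\rho(jt)\leqslant2c(\sup\rho)/t$ and $r_j'(t)\to0$ for $t>0$. Proposition~\ref{prop:cross} and dominated convergence then give $\E\langle g_r,X-\theta\rangle_\Sigma=(R-2)c\,\E[1/F]$. Since $(\nu+2)c=2(R-2)$, the risk of $\delta_r$ equals $p$.
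\end{example}

\section{Concluding remark}\label{sec:conclusion}

We derived the dominance theorem of \citet{FN} from Stein's identity in $X$ and a one-variable inequality in $S$. The argument also explains the constant $c$. The factor $qR-2$ is the usual Stein factor for the $qR$-dimensional space in which shrinkage takes place. The denominator $\nu+2$ is the ratio $\E T^2/\E T$ for $T\sim\chi^2_{|p-nq|+1}$. Passing from the classical case to the high-dimensional one only exchanges the dimension and the degrees of freedom of $W$.

\appendix
\section{Proofs of the preliminary results}\label{sec:appendix}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $A=(\Sigma/q)^{1/2}$ and $G=YA^{-1}$, so that $G$ has independent $\mathcal N(0,1)$ entries. Define
\[
W=G^{\top}G,\quad Q=I_p\quad\text{if }nq\geqslant p;\qquad\quad
W=GG^{\top},\quad Q=G^{\top}W^{-1/2}\quad\text{if }nq<p.
\]
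In both cases $W\sim\mathcal W_R(M,I_R)$, $Q^{\top}Q=I_R$ and $G^{\top}G=QWQ^{\top}$.

The matrices $Q$ and $W$ are independent. This is trivial in the first case. In the second, for any $p\times p$ orthogonal matrix $O$, the map $G\mapsto GO^{\top}$ preserves the law of $G$ and sends $(Q,W)$ to $(OQ,W)$. So $(Q,W)$ and $(OQ,W)$ have the same law, and this remains true when $O$ is Haar distributed and independent of $G$. For such $O$, the conditional law of $OQ$ given $G$ is the uniform law on $p\times R$ matrices with orthonormal columns. Hence $OQ$ is independent of $W$, and so is $Q$.

Put $B=AQ$ and $Z=B^{+}X$. Since $X$ is independent of $G$, the matrix $Z$ is independent of $W$. We have
\[
S=BWB^{\top},\qquad B^{+}B=I_R,\qquad B^{\top}\Sigma^{-1}B=I_R/q.
\]
The product of $S$ with $(B^{+})^{\top}W^{-1}B^{+}$, in either order, equals $BB^{+}$, the orthogonal projection onto their common column space. Therefore $S^{+}=(B^{+})^{\top}W^{-1}B^{+}$ and $SS^{+}X=BZ$. These two identities give \eqref{eq:reduction}.
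\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Condition on $S$. Put $P=SS^{+}$ and $h(t)=r(t)/t$, with $h(0)=0$. Since $h$ and $h'$ are bounded and continuous, $g_r=h(F)PX$ satisfies the hypotheses of Stein's identity as a function of $X\in\mathbb R^{pq}$. The linear map $X\mapsto PX$ has trace $qR$, and the gradient of $F$ is $2S^{+}X$. Thus
\[
\dv_X g_r=qR\,h(F)+2h'(F)\tr(X^{\top}S^{+}PX)=qR\,h(F)+2Fh'(F)=2r'(F)+(qR-2)\frac{r(F)}{F}.
\]
Apply Stein's identity and average over $S$. Averaging is legitimate because this divergence is bounded and $\tr(g_r^{\top}g_r)\leqslant(\sup h^2)\tr(X^{\top}X)$.
\end{proof}

\end{document}
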